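# Path-based Coflow Scheduling on Planar and Minor-free Networks: A Logarithmic Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In Path-based Coflow Scheduling, each unit of data occupies all nodes of a fixed path for one time step, and the total weighted completion time of the coflows is minimized. Eckl, Peter, Schiffer and Albers gave a $(2\lambda+1)$-approximation for unit node capacities and paths of at most $\lambda$ nodes. Their analysis makes no use of the network that carries the paths. We ask how the best possible ratio depends on this network. Throughout, $\lambda$ is fixed and flow sizes are given in unary.

For unit capacities, we give a deterministic $O(\log\lambda)$-approximation on networks that exclude a fixed minor, and we prove that a ratio of $c\log\lambda$ is NP-hard on planar networks, for some $c>0$ and all large $\lambda$. This yields a trichotomy for minor-closed classes: unless P = NP, the best ratio is $\Theta(1)$, $\Theta(\log\lambda)$ or $\lambda^{\Theta(1)}$. The lower bound rests on a general theorem that turns the gap between the chromatic and the fractional chromatic number of any fixed path system into hardness of approximation. For node capacities of fixed disparity $\Delta$, we obtain the ratio $O(\log(\lambda\Delta))$ on minor-free networks, in place of $2\lambda\Delta+1$.

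## 1 Introduction

A stage of a distributed computation can often start only when many data transfers have all ended. Such a group of transfers is called a *coflow* [7]. Most work on scheduling coflows models the network as a single switch. Eckl et al. [13] proposed *Path-based Coflow Scheduling* (PCS), where the network is an arbitrary graph, every flow follows a given path, and the nodes have limited capacity. Their approximation ratio grows linearly with the length of the paths.

Their algorithm replaces every path by the set of its nodes, and from then on the network plays no role. Physical networks, however, are often planar or nearly so. It is not obvious that this helps. For example, $\lambda+1$ lines in general position give a planar network with $\lambda+1$ paths of $\lambda$ nodes each. Every node carries only two paths, but no two paths can be used at the same time. Lower bounds based on node loads, including the LP of [13], are therefore off by a factor linear in $\lambda$ even in the plane.

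We show that planarity nevertheless reduces the best ratio from polynomial to logarithmic in $\lambda$, and no further. Below we define the problem, discuss earlier work, and state our results.

### 1.1 Definition of the Problem

An instance $I$ consists of a network $G_I=(V,E_I)$, integer node capacities $u(v)\ge1$, and coflows $k\in[n]$. Coflow $k$ has a weight $w_k\ge 0$, an integer release time $r_k\ge0$, and a nonempty set of flows. A flow sends a positive number of data *units* along a given simple path with at most $\lambda$ nodes.

Let $E$ be the set of all units. We treat a unit $e$ as a hyperedge consisting of the nodes of its path, and we write $k_e$ for its coflow. The *load* of a set $F\subseteq E$ at a node $v$ is the number of units of $F$ that contain $v$. The set $F$ is *admissible* if its load at every node $v$ is at most $u(v)$.

A schedule assigns every unit $e$ to a time slot $t>r_{k_e}$ so that every slot receives an admissible set. The completion time $C_k$ is the last slot used by coflow $k$. The goal is to minimize $\sum_k w_kC_k$, and $\operatorname{opt}(I)$ denotes the minimum.

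The *conflict graph* of a set of units joins two units if they share a node. We write $\chi$ and $\chi_f$ for the chromatic and the fractional chromatic number. With unit capacities, a set of units fits into $t$ slots exactly when its conflict graph has $\chi\le t$.

Unless stated otherwise, all capacities are $1$ and $\lambda\ge2$ is a constant. Flow sizes are given in unary, so the units are listed in the input.

### 1.2 Related Work

For general PCS with unit capacities, Eckl et al. [13] obtain the ratio $2\lambda+1$, and $2\lambda$ for zero release times. For general capacities their ratio is $2\lambda\Delta+1$, where
$$\Delta=\max_{e\in E}\left\lceil \frac{\sum_{v\in e}u(v)}{|e|\cdot\min_{v\in e}u(v)}\right\rceil$$
is the capacity disparity. They also show that unbounded $\lambda$ rules out a constant ratio on general networks. We know of no earlier bound for planar networks that is sublinear in $\lambda$.

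Later progress concerns short paths or divisible data. For zero release times, Rohwedder and Schnaars reach the ratio $3.415$ in the bipartite case [32] and $3.93$ for $\lambda=2$ [33]. See [5] for further work on the bipartite case. If data can be divided arbitrarily, a randomized $2$-approximation exists for every path length [6]. The case $\lambda=1$ is Concurrent Open Shop, which is NP-hard to approximate within $2-\varepsilon$ [34].

With unit capacities and zero release times, PCS is *Sum Coloring with Bundles* on the conflict graph. Darbouy and Friggstad [8] give constant ratios for perfect graphs and related classes, and Ito et al. [21] study the exact problem on trees and bipartite graphs. Lindermayr, Liu and Megow [27] reduce group completion times to suitable makespan subroutines. Our first step is a standard doubling reduction of this kind, going back to [19].

Gaps of linear programs have been converted into hardness for monotone covering problems by Kumar et al. [26], assuming the Unique Games Conjecture. Under the same assumption, Bansal and Khot [3] used long codes for Concurrent Open Shop. Our reduction follows this line but needs no conjecture.

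Our planar instance draws on two further ideas. One is the representation of certain graphs by curves on a cylinder, due to Middendorf and Pfeiffer [28] (see also [35, 36]). The other is the use of directions in convex position to force unique paths, as in Hesse [20].

### 1.3 Contribution

Our two main results match up to a constant factor.

**Theorem 1.** *Fix $h$ and $\lambda\ge2$. On $K_h$-minor-free networks, PCS with unit capacities, unary flow sizes and arbitrary release times has a deterministic polynomial-time $O(\log\lambda)$-approximation. The constant in the ratio depends only on $h$. The exponent of the running time depends on $h$ and $\lambda$.*

**Theorem 2.** *There is a constant $c>0$ such that, for every sufficiently large fixed $\lambda$, it is NP-hard to approximate PCS on planar networks within $c\log\lambda$. This holds for unit capacities, unit-sized flows and zero release times.*

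In the hard instances, every component of the network carries a constant number of units. Hence the minimum makespan of any set of coflows is easy to compute, and all the difficulty lies in ordering the coflows. More generally, we show that PCS on disjoint copies of *any* fixed path system is hard to approximate within $\chi/(2\chi_f)-\varepsilon$ (Theorem 4). We then construct $N$ paths of polynomial length in a planar network with $\chi/\chi_f=\Omega(\log N)$.

For a class $\mathcal G$ of networks, let $\rho_{\mathcal G}(\lambda)$ be the infimum of the ratios that are attainable in polynomial time for PCS on $\mathcal G$, with unit capacities, unary flow sizes and paths of at most $\lambda$ nodes.

**Theorem 3.** *Let $\mathcal G$ be a minor-closed class and assume $\mathrm P\ne\mathrm{NP}$. As $\lambda\to\infty$, the following holds, with constants depending on $\mathcal G$.*

| The class $\mathcal G$ | $\rho_{\mathcal G}(\lambda)$ |
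|---|---|
| omits some planar graph | $\Theta(1)$ |
| contains all planar graphs, but not all graphs | $\Theta(\log\lambda)$ |
| contains all graphs | $\lambda^{\Theta(1)}$ |

The new part of Theorem 3 is the middle row. The outer rows follow from known techniques, and we include their short proofs.

Section 2 proves Theorems 1 and 2. Section 3.1 extends the algorithm to general capacities of fixed disparity. Section 3.2 shows that on networks of treewidth $\tau$, the best ratio independent of $\lambda$ lies between $\Omega(\tau^{1/4})$ and $8(\tau+1)$ unless P = NP. Section 3.3 completes the proof of Theorem 3.

## 2 Methodology

The algorithm has two steps. In Section 2.1, we compute deadlines from an LP whose constraints describe fractional schedules rather than node loads. In Section 2.2, we schedule all units with a common deadline. We split them into small clusters and handle each cluster greedily. The size of a cluster grows with the load, so the usual set cover analysis would lose the logarithm of the load. A potential function removes this loss.

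The lower bound also has two steps. Section 2.3 converts coloring gaps into hardness, and Section 2.4 builds a planar path system with a large gap.

From now on we call coflows *jobs*. In Sections 2.1 and 2.2, the network is $K_h$-minor-free and $O(\cdot)$ hides constants that depend on $h$. For later use, we allow all capacities up to a constant $U$. Theorem 1 needs only $U=1$.

### 2.1 Finding Deadlines from Fractional Schedules

We use two known results.

* For every $p\ge2$, the nodes of a $K_h$-minor-free graph can be partitioned in polynomial time into $p$ sets such that deleting any one set leaves treewidth $O(p)$ [9]. This generalizes Baker's technique [2].
* For a graph of treewidth $\tau\ge 1$, a tree decomposition of width $O(\tau^2)$ can be found in polynomial time [15].

Fix such a partition $V_1,\dots,V_{2\lambda}$ of $V$. Call an admissible set *tame* if, for some $i$, all its units avoid $V_i$. Let $Q\subseteq\mathbb R^E$ be the convex hull of the indicator vectors of the tame sets. Subsets of tame sets are tame, so $Q$ is closed downward in the nonnegative orthant.

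**Lemma 1.** *Every admissible set $F$ satisfies $\mathbf 1_F\in2Q$. A tame set of maximum weight can be found in polynomial time.*

*Proof.* Let $F_i$ consist of the units of $F$ that avoid $V_i$. A unit meets at most $\lambda$ of the $2\lambda$ sets $V_i$. Hence $\frac1{2\lambda}\sum_i\mathbf 1_{F_i}\ge\frac12\mathbf 1_F$, which proves the first claim.

For the second claim, try every $i$ and take a tree decomposition of $G_I-V_i$ with bags of size $O(\lambda^2)$. A unit avoiding $V_i$ is connected, so the bags that it meets form a subtree. We run a dynamic program whose state at a bag is the set of chosen units that meet the bag. Adjacent states must agree on the units that meet both bags, and the capacity of a node is checked at a bag containing it. A state consists of $O(\lambda^2U)$ units, so there are polynomially many states. ∎

Let $J$ be the least integer with $2^J\ge\max_kr_k+|E|$. For $0\le j\le J$, the variable $y_{k,j}\in[0,1]$ indicates that job $k$ is complete by time $2^j$. Our LP is
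$$\begin{aligned}
\min\quad&\sum_k w_k\Big(1+\sum_{j=0}^J2^{j-1}(1-y_{k,j})\Big)\\
\text{s.t.}\quad&(y_{k_e,j})_{e\in E}\in2^{j+1}Q&&\text{for all }j,\\
&y_{k,j}=0&&\text{whenever }r_k\ge2^j,\\
&y_{k,J}=1&&\text{for all }k.
\end{aligned}\tag{1}$$
By Lemma 1 and the equivalence of optimization and separation [18], it can be solved in polynomial time. Take an optimal solution $y$. Define the deadline $D_k=2^j$, where $j$ is the least index with $y_{k,j}\ge\frac12$. The *batch* $E_j$ consists of the units of all jobs with deadline $2^j$.

**Lemma 2.** *We have $r_k<D_k$ for all $k$, $\ \mathbf 1_{E_j}\in2^{j+2}Q$ for all $j$, and $\sum_kw_kD_k\le4\operatorname{opt}(I)$.*

*Proof.* The first claim follows from the second constraint of (1). The second claim holds because $\mathbf 1_{E_j}\le2(y_{k_e,j})_{e\in E}$.

For the third claim, take an optimal schedule without empty slots between the last release time and its end. It ends by time $2^J$. Set $y'_{k,j}=1$ if $C_k\le2^j$, and $y'_{k,j}=0$ otherwise. By Lemma 1, $y'$ is feasible. If $C_k=1$, the bracket of job $k$ in the objective equals $1$. Otherwise it equals $2^j+\frac12\le C_k$, where $j$ is the largest index with $2^j<C_k$. So the value of (1) is at most $\operatorname{opt}(I)$.

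In the solution $y$, we have $y_{k,j}<\frac12$ whenever $2^j<D_k$. Thus the bracket of job $k$ is at least $1+(D_k-1)/4\ge D_k/4$. ∎

### 2.2 The Batch Scheduling Algorithm

**Splitting a batch into clusters.** We need two structural results about $K_h$-minor-free graphs.

To *chop* a connected graph with width $\delta$, compute its breadth-first levels from some root, divide the levels into bands of at most $\delta$ consecutive levels, and pass to the components of the subgraphs induced by the bands.

* After $h$ rounds of chopping every current piece with width $\delta$, any two nodes of a piece have distance $O(\delta)$ in the original graph (Klein, Plotkin and Rao [25]).
* If the maximum degree is at most $d$, the layered treewidth is $O(d)$ (Dujmović et al. [12, Theorem 19 and Lemma 12]). In particular, a node set with pairwise distances at most $t$ induces a subgraph of treewidth $O(dt)$, for $d,t\ge1$.

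The last step of the following proof is a variant of the clustered coloring of Alon et al. [1].

**Lemma 3.** *There is a constant $\kappa=\kappa(h)$ with the following property. Let $F\subseteq E$ have load at most $L$ at every node. In polynomial time, we can partition $F$ into $2^{h+1}$ classes, and each class into clusters, such that*

1. *units in different clusters of the same class share no node, and*
2. *every cluster uses at most $\kappa(\lambda L)^{\kappa}$ nodes.*

*Proof.* Let $G_F$ be the union of the paths of $F$. Its maximum degree is at most $2L$. For every $\sigma\in\{0,1\}^h$, chop the components of $G_F$ in $h$ rounds. In round $i$, root every piece at its smallest node and start a new band at every level congruent to $\sigma_i\lambda$ modulo $2\lambda$.

A path inside a piece spans at most $\lambda$ consecutive levels, so at least one value of $\sigma_i$ keeps it inside a band. Hence every unit lies in a final piece $W$ for some $\sigma$. We assign it to one such pair $(\sigma,W)$. For fixed $\sigma$, the pieces are disjoint.

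Consider one pair $(\sigma,W)$, and let $X$ be the conflict graph of its units. By the two results above, $G_F[W]$ has treewidth $O(\lambda L)$. Compute a tree decomposition with bags of size $O((\lambda L)^2)$, and replace each bag by the units that meet it. This gives a tree decomposition of $X$ with bags of size at most $b=O(\lambda^2L^3)$, which we root arbitrarily. The maximum degree of $X$ is less than $\lambda L$.

We partition $X$ recursively. A call receives a connected induced subgraph $Y$ and a nonempty set $S\subseteq V(Y)$ with $|S|\le2b\lambda L$. Initially, $Y$ is a component of $X$ and $S$ is a single vertex.

For every vertex of $S$, mark a bag containing it. Close the marked bags under lowest common ancestors. Now at most $2|S|$ bags are marked, and every component of the unmarked part of the tree is adjacent to at most two marked bags. Let $B$ be the set of vertices of $Y$ in marked bags. We make $B$ a cluster. Note that $S\subseteq B$ and $|B|\le4b^2\lambda L$.

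Every component $Z$ of $Y-B$ appears in only one unmarked component of the tree. Its neighbors in $B$ therefore lie in at most two bags. Consequently, the set $S_Z$ of vertices of $Z$ with a neighbor in $B$ has size at most $2b\lambda L$. It is nonempty because $Y$ is connected. We recurse on $(Z,S_Z)$.

Since $S_Z$ is contained in the cluster created by this call, edges between clusters join only a parent and a child in the recursion. We define the class of a cluster by $\sigma$ and the parity of its depth, which gives property 1. Property 2 holds because every unit has at most $\lambda$ nodes. ∎

**Scheduling a cluster.** Let $F$ be a set of units with $\mathbf 1_F\in TQ$ for an integer $T\ge1$, and put $q=\lceil T/\lambda\rceil$. Let $Y_v$ be the load at $v$ of the units of $F$ that are not yet scheduled. Call $v$ *congested* if $Y_v>q\,u(v)$. Define
$$\Phi_v=\Big(\frac{Y_v}{q\,u(v)}\Big)^{q}\ \text{ for congested }v,\qquad \Phi=\sum_{v\text{ congested}}\Phi_v .$$

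> **Algorithm 1: Scheduling a cluster**
>
> 1. While some node is congested:
>    * give every unscheduled unit $e\in F$ the weight $\omega_e=\sum_{v\in e,\ v\text{ congested}}\Phi_v/Y_v$;
>    * fill the next slot with a tame set of unscheduled units of $F$ of maximum weight.
> 2. Open new slots for the remaining units. Place these units one at a time, each in the first new slot where it fits.

**Lemma 4.** *If $F$ uses at most $m$ nodes, Algorithm 1 runs in polynomial time and uses at most*
$$2T\Big(\ln\lambda+\frac{\ln m}{q}\Big)+T+1$$
*slots.*

*Proof.* Consider one iteration of step 1. The weights of the unscheduled units add up to $\Phi$. Their indicator vector lies in $TQ$, so the chosen set $A$ has weight $\omega(A)\ge\Phi/T$.

For a congested node $v$, let $x_v$ be the load of $A$ at $v$ divided by $Y_v$. Then $\sum_v\Phi_vx_v=\omega(A)$. Since $A$ is admissible, $x_v\le u(v)/Y_v<1/q$. Hence
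$$(1-x_v)^q\le e^{-qx_v}\le1-qx_v/2 .$$
No node becomes newly congested, so the new potential is at most
$$\Phi-\frac q2\,\omega(A)\le\Big(1-\frac q{2T}\Big)\Phi .$$

Initially $Y_v\le Tu(v)$, and so $\Phi\le m(T/q)^q\le m\lambda^q$. As long as a node is congested, $\Phi>1$. Step 1 therefore ends after at most $\lceil(2T/q)\ln(m\lambda^q)\rceil$ iterations.

In step 2, a unit meets at most $q\,u(v)-1$ other units at each of its nodes $v$. They can saturate $v$ in at most $q-1$ slots. Hence $\lambda(q-1)+1\le T$ slots suffice.

Every iteration of step 1 schedules at least one unit. A node can be congested only if $q<|F|$, so all weights have polynomial encoding length. With Lemma 1, the running time is polynomial. ∎

*Proof of Theorem 1.* Consider the batch $E_j$, and let $T=2^{j+2}$ and $q=\lceil T/\lambda\rceil$. By Lemma 2, $\mathbf 1_{E_j}\in TQ$, so all loads are at most $L=TU\le\lambda qU$. Apply Lemma 3. Every cluster uses at most $m=\kappa(\lambda^2qU)^{\kappa}$ nodes. Since $\ln q\le q$, we get
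$$\frac{\ln m}q=O(\log(\lambda U)).$$

By Lemma 4, every cluster is scheduled in $O(T\log(\lambda U))$ slots. We run the clusters of one class in parallel, and the $2^{h+1}$ classes one after another. Thus there is an integer $g=O(\log(\lambda U))$, independent of $j$, such that $E_j$ needs at most $4g2^j$ slots.

Place $E_j$ in the slots $4g2^j+1,\dots,8g2^j$. These windows are disjoint, and they respect the release times because $r_k<D_k$. Every job satisfies $C_k\le8gD_k$. By Lemma 2,
$$\sum_kw_kC_k\le32g\cdot\operatorname{opt}(I).$$
For $U=1$, this is the claim. ∎

### 2.3 Hardness from Coloring Gaps

A *path system* is a network with unit capacities together with a list of unit-sized flows.

**Theorem 4.** *Fix a path system $\Gamma$ with conflict graph $H$, and fix $\varepsilon>0$. Consider PCS with zero release times on disjoint copies of $\Gamma$, where the input groups the flows into weighted jobs. This problem is NP-hard to approximate within $\frac{\chi(H)}{2\chi_f(H)}-\varepsilon$.*

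The proof uses two tools.

A *2-to-1 game* has vertex sets $A$ and $B$ and a probability distribution on constraints. Each constraint $c$ joins some $a\in A$ to some $b\in B$ and carries an exactly two-to-one map $\pi_c:[2R]\to[R]$. A labeling $\ell$ satisfies $c$ if $\pi_c(\ell(a))=\ell(b)$. The *value* of the game is the largest probability of the constraints satisfied by one labeling. Vertices are weighted by the marginal distributions, and we assume that all probabilities are positive. Appendix A derives the following form of the 2-to-1 Games Theorem [10, 23].

**Lemma 5.** *For every $\eta>0$ there is an $R$ such that it is NP-hard to distinguish the following cases for a 2-to-1 game.*

* *Yes: for some labeling, the vertices of $A$ whose constraints are all satisfied have weight at least $1-\eta$.*
* *No: the value is at most $\eta$.*

For a function $g$ on a product probability space with Efron–Stein decomposition $g=\sum_Sg_S$, let
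$$\operatorname{Inf}^{\le d}_j(g)=\sum_{S\ni j,\ |S|\le d}\|g_S\|_2^2 .$$
This quantity is convex in $g$. If $g$ takes values in $[0,1]$, it is at most $1$, and its sum over all $j$ is at most $d$.

Call a distribution $\nu$ on a finite set $\Sigma^N$ *connected* if the following holds for every split of the $N$ positions into two nonempty groups. The support of $\nu$, viewed as a bipartite graph between the value tuples that occur on the two groups, is connected.

**Lemma 6** (Mossel [29]). *Let $\nu$ be a connected distribution on $\Sigma^N$ with equal marginals, and let $\delta>0$. There are $d$ and $\xi>0$ such that the following holds for every $R$. If $g:\Sigma^R\to[0,1]$ has $\mathbb E g\ge\delta$ and $\operatorname{Inf}_j^{\le d}(g)<\xi$ for all $j$, then*
$$\mathbb E_{(y_1,\dots,y_N)\sim\nu^{\otimes R}}\ \prod_{i=1}^Ng(y_i)>0 .$$

This is the usual low-degree form of [29, Theorem 1.14]. Connectivity bounds the correlations away from $1$ [29, Lemma 2.9]. Applying noise of a small rate $\gamma$ to $g$ then changes the expectation arbitrarily little [29, Lemma 6.2]. The smoothed function has influences at most $\xi+(1-\gamma)^{2d}$, so the theorem applies to it.

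*Proof of Theorem 4.* Let $V(H)=[N]$, and write $\chi$ and $\chi_f$ for $\chi(H)$ and $\chi_f(H)$. We may assume $N\ge2$. Fix a small $\delta>0$ and put $\beta=1/(2\chi_f)$. Choose $K\ge2$ with $N(1-\beta)^{K-1}\le\delta$.

Let $\mu$ be the distribution on $[K]$ of a geometric random variable with success probability $\beta$, truncated at $K$. Its mean is at most $2\chi_f$. The minimum of two independent samples from $\mu$ is again truncated geometric, with success probability $p=2\beta-\beta^2<1/\chi_f$.

**A distribution on deadlines.** An optimal fractional coloring gives a random independent set of $H$ that contains every vertex with probability at least $1/\chi_f$. Delete vertices from it independently, with suitable positive probabilities, so that every vertex remains with probability exactly $p$.

Draw $K-1$ independent samples $F_1,\dots,F_{K-1}$ of this set. Let $t_i$ be the first index $t$ with $i\in F_t$, and let $t_i=K$ if there is none. Independently for each $i$, draw a pair $z_i\in\Sigma:=[K]^2$ from $\mu\times\mu$ conditioned on $\min z_i=t_i$. Let $\nu$ be the distribution of $(z_1,\dots,z_N)$. It has three properties.

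1. Every marginal is $\mu\times\mu$.
2. For every $z$ in the support and every $t<K$, the set $\{i:\min z_i=t\}$ is independent in $H$.
3. The distribution $\nu$ is connected.

For property 3, note that removing $i$ from all the sets $F_t$ is again a possible outcome. So the support is closed under replacing any $z_i$ by $(K,K)$. Doing this first in one group and then in the other connects every point of the support to the point whose entries all equal $(K,K)$.

Let $d$ and $\xi$ be given by Lemma 6 for $\nu$ and $\delta/2$. Take a game from Lemma 5 with
$$\eta<\min\Big\{\frac{\delta}{K+N},\ \frac{\delta\xi^2}{32d}\Big\}.$$

**The instance.** For every $a\in A$ and $x\in[K]^{2R}$, we create a job $(a,x)$. Its weight is the weight of $a$ times $\mu^{\otimes2R}(x)$. The weights sum to $1$.

For a constraint $c$ and $y\in\Sigma^R$, define $y^c\in[K]^{2R}$ by writing the two entries of $y(j)$ into the two coordinates of $\pi_c^{-1}(j)$, for every $j\in[R]$. The first entry goes to the smaller coordinate. The map $y\mapsto y^c$ is a measure-preserving bijection.

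We create one copy of $\Gamma$ for every choice of

* a vertex $b\in B$,
* constraints $c_1,\dots,c_N$ at $b$, not necessarily distinct, with other ends $a_1,\dots,a_N$, and
* a tuple $(y_1,\dots,y_N)$ in the support of $\nu^{\otimes R}$.

Flow $i$ of this copy belongs to the job $(a_i,y_i^{c_i})$. By property 1, every job receives a flow. Since $N$, $K$ and $R$ are constants, the instance has polynomial size.

**The Yes case.** Let $\ell$ be the labeling from Lemma 5. In a copy as above, put $t_i=\min y_i(\ell(b))$. Schedule flow $i$ in slot $t_i$ if $t_i<K$, and in slot $K-1+i$ otherwise. By property 2, this schedule is feasible. All jobs finish before time $K+N$.

Suppose that all constraints at $a$ are satisfied, and that flow $i$ of some copy belongs to $(a,x)$. Then $x(\ell(a))$ is one of the two entries of $y_i(\ell(b))$, so $t_i\le x(\ell(a))$. Hence, if $x(\ell(a))<K$, the job $(a,x)$ finishes by time $x(\ell(a))$. The total cost is therefore at most
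$$2\chi_f+N(1-\beta)^{K-1}+\eta(K+N)\le2\chi_f+2\delta .$$

**The No case.** Take any schedule, and call a job *early* if it finishes before time $\chi$. We claim that the early jobs have weight less than $\delta$. Suppose not. We decode a labeling from influences, as in [11].

Let $f_a(x)=1$ if $(a,x)$ is early, and $f_a(x)=0$ otherwise. For $b\in B$, let $g_b(y)=\mathbb E_c\,f_a(y^c)$, where $c$ is a random constraint at $b$ and $a$ is its other end. The weighted average of $\mathbb Eg_b$ is at least $\delta$. So the vertices $b$ with $\mathbb Eg_b\ge\delta/2$ have weight at least $\delta/2$. Fix such a vertex $b$.

No copy of $\Gamma$ can be scheduled in fewer than $\chi$ slots. Thus every copy contains a flow of a job that is not early. Averaging over independent $c_1,\dots,c_N$ gives $\mathbb E\prod_ig_b(y_i)=0$. By Lemma 6, some $j\in[R]$ has $\operatorname{Inf}_j^{\le d}(g_b)\ge\xi$. We label $b$ with $j$.

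By convexity, with probability at least $\xi/2$ over $c$, the function $y\mapsto f_a(y^c)$ has $\operatorname{Inf}_j^{\le d}\ge\xi/2$. The Efron–Stein component of this function on a set $S$ collects the components of $f_a$ on all sets $S'$ with $\pi_c(S')=S$. These sets have $|S'|\le2|S|$. Therefore
$$\operatorname{Inf}_j^{\le d}\big(y\mapsto f_a(y^c)\big)\le\sum_{l\in\pi_c^{-1}(j)}\operatorname{Inf}_l^{\le2d}(f_a).$$
For such a constraint $c$, some $l\in\pi_c^{-1}(j)$ thus has $\operatorname{Inf}_l^{\le2d}(f_a)\ge\xi/4$.

Every $a$ has at most $8d/\xi$ coordinates with this last property. Label $a$ with a uniformly random one, or arbitrarily if there is none. The expected probability of the satisfied constraints is at least
$$\frac\delta2\cdot\frac\xi2\cdot\frac\xi{8d}>\eta,$$
a contradiction. So every schedule costs at least $(1-\delta)\chi$.

For small $\delta$, the ratio $(1-\delta)\chi/(2\chi_f+2\delta)$ exceeds $\chi/(2\chi_f)-\varepsilon$. ∎

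### 2.4 Hardness on Planar Networks

In a planar network, paths that cross must share a node, so not every graph is a conflict graph. We build a graph with a logarithmic coloring gap whose structure lets us avoid all unwanted crossings.

**The conflict graph.** Fix an integer $s\ge1$, and put $M=4s\cdot4^s$ and $P=4s^2M$. A *point* is a pair $(i,z)\in[M]\times\mathbb Z_P^2$, and $i$ is its *level*. There are $N=MP^2=2^{O(s)}$ points.

For a *direction* $a\in[2s]$ and $z\in\mathbb Z_P^2$, define the *line*
$$\big\{\big(i,\ z+i\cdot(a,a^2)\big):i\in[M]\big\}.$$
There are $2sP^2$ lines, and every point lies on exactly $2s$ of them.

Every point *selects* $s$ of the lines through it. The selection is fixed in Lemma 8. Two distinct points are *compatible* if they select a common line. In that case we draw an arc from the point of lower level to the point of higher level. Let $H$ be the graph on the points in which two points are adjacent if they are **not** compatible.

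**Lemma 7.** *Let $x_0\to x_1\to\dots\to x_m$ be a directed path, and suppose that $x_0\to x_m$ is an arc. Then $x_0,\dots,x_m$ all select a common line. In particular, the points of an independent set of $H$ select a common line.*

*Proof.* Let the $t$-th arc of the path follow a line of direction $a_t$ and rise by $n_t\ge1$ levels. Let the arc $x_0\to x_m$ follow a line of direction $a$. Then, modulo $P$,
$$\sum_tn_ta_t=a\sum_tn_t\qquad\text{and}\qquad\sum_tn_ta_t^2=a^2\sum_tn_t .$$
Since $\sum_tn_t<M$, all four expressions lie between $0$ and $P-1$. So both equations hold over the integers. Together they give $\sum_tn_t(a_t-a)^2=0$. All arcs therefore have the same direction and follow the same line, which their endpoints select.

For the last claim, sort the independent set by level. ∎

**Lemma 8.** *For some selection, $\chi(H)/\chi_f(H)>s/4$.*

*Proof.* The points that select a given line form an independent set, and every point is in $s$ of these sets. Hence $\chi_f(H)\le2sP^2/s=2P^2$ for every selection.

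Say that a set $S$ of lines *covers* if every point selects a line of $S$. By Lemma 7, some set of at most $\chi(H)$ lines covers. It thus suffices to find a selection for which no set of at most $sP^2/2$ lines covers.

Let the points select independently and uniformly at random. Fix $S$ with $|S|\le sP^2/2$. On average, a point lies on $|S|/P^2\le s/2$ lines of $S$. So at least half of the points lie on at most $s$ lines of $S$. Each of these points selects no line of $S$ with probability at least $1/\binom{2s}s\ge4^{-s}$. Consequently, $S$ covers with probability at most
$$\exp\big(-4^{-s}MP^2/2\big)=e^{-2sP^2}.$$
There are at most $2^{2sP^2}$ sets $S$. A union bound completes the proof. ∎

**The network.** The next lemma is a quantitative version of the cylinder representation of [28]. We prove it in full because we need a polynomial bound on the path length.

**Lemma 9.** *The graph $H$ is the conflict graph of a path system in a planar network whose paths have at most $2N^3$ nodes.*

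*Proof.* Number the points $1,\dots,N$ by nondecreasing level, and put $\theta(x)=x/N$. Then $0<\theta(y)-\theta(x)<1$ whenever $x<y$. In particular, this holds for every arc $x\to y$.

For every incompatible pair $x<y$, we define a function $\psi$ from the points to $\{-1,0,1\}$ such that

* (a) $\psi(v')-\psi(v)\in\{0,1\}$ for every arc $v\to v'$, and
* (b) $\psi(y)-\psi(x)\in\{-1,2\}$.

Every point counts as reachable from itself. If $y$ is not reachable from $x$, let $\psi$ be the indicator function of the points reachable from $x$. Then (a) holds, and the difference in (b) is $-1$.

Otherwise, let $X$ be the set of points from which $x$ is reachable, and let $Y$ be the set of points reachable from $y$. Put $\psi=\mathbf 1_Y-\mathbf 1_X$. The difference in (b) is $2$. Along an arc $v\to v'$, the function $\psi$ cannot decrease, and it can increase by $2$ only if $v\in X$ and $v'\in Y$. In that case a directed path leads from $v$ through $x$ and $y$ to $v'$. By Lemma 7, $x$ and $y$ would be compatible. So (a) holds.

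Now let $\theta_t=(1-t)\theta+t\psi$ for $0\le t\le\frac12$, and place every point $v$ at the position $\theta_t(v)$ on the circle $\mathbb R/\mathbb Z$. For every arc $v\to v'$, property (a) gives
$$0<\theta_t(v')-\theta_t(v)<1 .$$
So compatible points never share a position. By (b), the difference $\theta_t(y)-\theta_t(x)$ starts in $(0,1)$ and ends below $0$ or above $1$. So $x$ and $y$ share a position at some moment.

We treat the incompatible pairs one after another. For each pair, we let $t$ move linearly from $0$ to $\frac12$ and back. Plotting positions against elapsed time gives one simple curve per point on a cylinder. Two curves meet exactly when their points are incompatible.

The motion has at most $N(N-1)$ linear phases. In each phase, the difference $\theta_t(v')-\theta_t(v)$ of two distinct points is linear, is not an integer at $t=0$, and changes by less than $2$. Thus two curves meet at most twice per phase. Including its two ends, each curve contains at most $2N(N-1)^2+2\le2N^3$ meeting points and ends.

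Take these locations as nodes, and the pieces of curves between them as links. A cylinder embeds in the plane, so this network is planar. ∎

*Proof of Theorem 2.* Choose the largest $s$ with $2N^3\le\lambda$. Since $N=2^{O(s)}$, we have $s=\Omega(\log\lambda)$. Lemmas 8 and 9 give a planar path system with paths of at most $\lambda$ nodes and $\chi/\chi_f>s/4$. Disjoint copies of a planar network form a planar network. By Theorem 4, approximation within $s/8$ is NP-hard. ∎

## 3 Extensions

We first extend the algorithm to general capacities. Then we treat the two remaining kinds of minor-closed classes.

### 3.1 General Node Capacities

**Theorem 5.** *Fix $h$, $\lambda\ge2$ and $\Delta$. On $K_h$-minor-free networks, PCS with capacity disparity at most $\Delta$, unary flow sizes and arbitrary release times has a deterministic polynomial-time $O(\log(\lambda\Delta))$-approximation. The constant in the ratio depends only on $h$.*

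The capacities themselves may be arbitrarily large. To handle large capacities, we use the rounding theorem of Karp et al. [22]. Let $\mathbf A$ be an integer matrix such that, in every column, the positive entries sum to at most $\lambda$ and the negative entries sum to at least $-\lambda$. Then the entries of any rational vector $x$ can be rounded up or down in polynomial time so that every entry of $\mathbf Ax$ increases by less than $\lambda$.

*Proof.* Call a unit *wide* if all its nodes have capacity at least $2\lambda$, and *narrow* otherwise. By the definition of $\Delta$, the capacities on a narrow unit sum to at most $U:=2\lambda^2\Delta$. So the lemmas of Sections 2.1 and 2.2 apply to the narrow units with this value of $U$.

In (1), we define $Q$ and impose its constraint for the narrow units only. For the wide units we add
$$\sum_{e\text{ wide},\ v\in e}y_{k_e,j}\le2^ju(v)\qquad\text{for all }v\text{ and }j.$$
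Every schedule satisfies these constraints. Thus Lemma 2 remains valid, with its second claim restricted to the narrow units. Let $T=2^{j+2}$. As in the proof of Theorem 1, the narrow units of $E_j$ can be scheduled in $O(T\log(\lambda\Delta))$ slots.

The wide units of $E_j$ have load at most $Tu(v)/2$ at every node $v$. We schedule them in $T$ further slots. This is trivial if $T\ge|E|$. Otherwise, set $x_{e,t}=1/T$ for every such unit $e$ and every $t\in[T]$. Apply the rounding theorem to the linear forms
$$\sum_{e\ni v}x_{e,t}\quad\text{for all }v,t,\qquad\qquad-\lambda\sum_tx_{e,t}\quad\text{for all }e .$$
After rounding, every form of the second kind is negative, so every unit receives a slot. At every node on a wide unit, the load in a slot is less than $u(v)/2+\lambda\le u(v)$.

The proof of Theorem 1 now goes through with $g=O(\log(\lambda\Delta))$. ∎

### 3.2 Networks of Bounded Treewidth

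**Theorem 6.** *On networks of treewidth at most $\tau$, PCS with unit capacities, unary flow sizes and arbitrary release times has a polynomial-time $8(\tau+1)$-approximation, for paths of any length. For every large fixed $\tau$ there is a fixed $\lambda$ for which approximation within $\Omega(\tau^{1/4})$ is NP-hard.*

The upper bound is a routine doubling argument in the spirit of [8, 27]. The lower bound is a second application of Theorem 4.

*Proof.* **Upper bound.** The LP of Eckl et al. [13, Section 2.1] gives, in polynomial time, values $C_k^*\ge r_k+1$ with $\sum_kw_kC_k^*\le\operatorname{opt}(I)$. By their Lemma 1, for every $t$, the jobs with $C_k^*\le t$ have total load at most $2t$ at every node.

For $j\ge0$, let batch $j$ consist of the jobs with $2^{j-1}<C_k^*\le2^j$. Replacing bags by the units that meet them shows that its conflict graph has treewidth less than $(\tau+1)2^{j+1}$. Greedy coloring in a degeneracy order therefore uses at most $(\tau+1)2^{j+1}$ colors. We place the color classes in the slots $(\tau+1)2^{j+1}+1,\dots,(\tau+1)2^{j+2}$. This is feasible and gives $C_k\le8(\tau+1)C_k^*$.

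**Lower bound.** We define tree-like versions $Z_j$ of Zykov's graphs. Let $Z_1$ be a single vertex. To build $Z_{j+1}$, start with one copy of $Z_1$. For $i=1,\dots,j-1$ in turn, give every vertex of every copy of $Z_i$ its own *child copy* of $Z_{i+1}$. No edges are added between copies. Every vertex $v_j$ in a copy of $Z_j$ now has a chain of ancestors $v_1,\dots,v_{j-1}$. For each such $v_j$, add a new vertex adjacent to $v_1,\dots,v_j$. These graphs have three properties.

1. *$\chi(Z_j)\ge j$.* In a proper coloring of $Z_{j+1}$, every copy of $Z_i$ uses at least $i$ colors by induction. So we can choose a chain $v_1,\dots,v_j$ with distinct colors. The vertex added for this chain needs one more color.

2. *$\chi_f(Z_j)\le\sqrt{3j}$.* The Zykov graph $Z'_{j+1}$ consists of disjoint copies of $Z'_1=K_1,\dots,Z'_j$ and, for every choice of one vertex from each copy, a new vertex adjacent to the chosen ones. Charbit and Sereni [4] proved that $a_j=\chi_f(Z'_j)$ satisfies $a_{j+1}=a_j+1/a_j$. Hence $a_j^2\le3j$. Mapping every copy of $Z_i$ to $Z'_i$ shows inductively that $Z_j$ has a homomorphism to $Z'_j$.

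3. *$Z_j$ has a tree decomposition with bags of size at most $j^2$.* For $Z_{j+1}$, take a decomposition of every copy and add the ancestors of that copy to all its bags. Attach the decomposition of the child copy of $v$ to a bag of the copy of $v$ that contains $v$. Attach one bag of size $j+1$ for every added vertex in the same way. All bags have size at most $j^2+j$.

It remains to realize $Z_j$, for $j\ge2$, by paths. By duplicating bags, we can make the decomposition tree have maximum degree $3$ and give every edge $vv'$ its own leaf. This leaf has the bag $\{v,v'\}$ and is attached to a bag containing both vertices.

For each vertex $v$, walk around the subtree of bags containing $v$. Start at an inner node of the whole tree and traverse every edge of the subtree twice. Create a private network node for every traversal, and link these nodes in order. When the walk visits the leaf of an edge $vv'$, insert one further node, shared by the paths of $v$ and $v'$.

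The conflict graph of these paths is $Z_j$. Assign to every tree node the private nodes of its incident tree edges, together with its shared node if it has one. This is a tree decomposition of the network with bags of size at most $6j^2$.

Choose $j=\lfloor\sqrt{\tau/6}\rfloor$. Disjoint copies do not increase the treewidth, so Theorem 4 gives hardness within $j/(2\sqrt{3j})-\varepsilon=\Omega(\tau^{1/4})$. ∎

### 3.3 Arbitrary Networks

The following lemma is a standard application of the constructions in [14, 16, 17].

**Lemma 10.** *There is a constant $c>0$ such that, for every large fixed $\lambda$, it is NP-hard to approximate PCS with unit capacities on arbitrary networks within $\lambda^c$.*

*Proof.* By [16], it is NP-hard to distinguish $3$-colorable $5$-regular graphs from $5$-regular graphs in which every $3$-coloring leaves a fixed positive fraction of the edges monochromatic.

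Given such a graph and an integer $t$, a *question* is a tuple $\mathbf e$ of $t$ edges together with a tuple $\mathbf v$ that contains one endpoint of each. An *answer* $\sigma$ properly $3$-colors the two ends of each of the $t$ edges separately, so there are $6^t$ answers.

Let $H$ have a vertex for every triple $(\mathbf e,\mathbf v,\sigma)$. Join two triples if they have the same $\mathbf e$ and different answers, or the same $\mathbf v$ and different colors on $\mathbf v$. The maximum degree of $H$ is at most $(2^t+5^t)6^t\le2\cdot30^t$.

Suppose the graph has a proper $3$-coloring. Permuting the three colors separately in each of the $t$ positions gives $6^t$ independent sets that cover $H$. So $\chi(H)\le6^t$.

In the other case, an independent set of $H$ contains at most one triple per question. It defines a strategy that wins these questions in the $t$-fold repeated edge-versus-vertex game. By the Parallel Repetition Theorem [30], they form at most a $2^{-\gamma t}$ fraction of all questions, for an absolute constant $\gamma>0$. So $\chi(H)\ge2^{\gamma t}6^t$.

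As in [13], create a network node for every edge of $H$. For every vertex of $H$, create a unit-sized flow through the nodes of its edges. A single job of weight $1$ containing all flows has optimum $\chi(H)$. Finally, take the largest $t$ with $2\cdot30^t\le\lambda$. ∎

*Proof of Theorem 3.* If $\mathcal G$ omits a planar graph, it has bounded treewidth [31], and Theorem 6 applies. If $\mathcal G$ contains all planar graphs but not all graphs, it excludes some $K_h$ as a minor, and Theorems 1 and 2 apply. If $\mathcal G$ contains all graphs, combine Lemma 10 with the $(2\lambda+1)$-approximation of [13]. ∎

## 4 Conclusion

For fixed path length, unit capacities and unary flow sizes, the best ratio for PCS on planar networks is $\Theta(\log\lambda)$ unless P = NP. The same holds for every proper minor-closed class that contains the planar graphs. Both bounds come from the gap between integral and fractional schedules. Excluding a minor keeps this gap logarithmic, and grouping flows into coflows turns it into computational hardness.

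Three questions remain open. The exponent of our running time grows with $\lambda$, and we do not know which ratio is possible on planar networks when $\lambda$ is part of the input. For treewidth $\tau$, our bounds leave the exponent of $\tau$ between $1/4$ and $1$. Finally, we do not know whether the ratio in Theorem 5 must depend on $\Delta$.

## A Strong Completeness for 2-to-1 Games

The 2-to-1 Games Theorem with imperfect completeness [10, 23] states the following. For every $\eta_0>0$ there is an $R$ such that it is NP-hard to distinguish 2-to-1 games of value at least $1-\eta_0$ from those of value at most $\eta_0$. We derive Lemma 5 by the transformation that Khot and Regev [24] used for unique games.

*Proof of Lemma 5.* Let $m=\lceil2/\eta\rceil$ and $\eta_0=\eta/(2m^2)$. We build a new game with the same side $B$. Draw $a\in A$, and then draw $m$ independent constraints $c_1,\dots,c_m$ at $a$. The tuple $(a,c_1,\dots,c_m)$ is a vertex of the new game. Its constraints are copies of $c_1,\dots,c_m$, of which one is drawn uniformly. The new game has polynomial size.

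Suppose the original game has a labeling of value at least $1-\eta_0$. Give every tuple the label of its vertex $a$. With probability at least $1-m\eta_0\ge1-\eta$, all constraints of a random tuple are satisfied.

Now suppose the original game has value at most $\eta_0$, and fix any labeling $\ell$ of $B$. Let $c$ and $c'$ be constraints that join $a$ to $b$ and $b'$. Say that they *agree* if $\pi_c^{-1}(\ell(b))$ and $\pi_{c'}^{-1}(\ell(b'))$ intersect.

Two independent constraints at a random vertex $a$ agree with probability at most $2\eta_0$. To see this, label every $a$ by drawing $c'$ and then a uniformly random element of $\pi_{c'}^{-1}(\ell(b'))$. The expected value of this labeling is at least half the agreement probability.

Hence, with probability at least $1-m^2\eta_0$, no two of $c_1,\dots,c_m$ agree. In that case, every label of the tuple satisfies at most one of its $m$ constraints. The value of the new game is therefore at most $1/m+m^2\eta_0\le\eta$. ∎
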